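\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\hd}{\hat d}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Restricted Sensitivity without Degree Slack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blocki, Blum, Datta and Sheffet showed how to answer any query $f$ about a social network efficiently and privately under vertex adjacency, with good accuracy on the class $\HH_k$ of networks of maximum degree at most $k$. Their mechanism is $(\eps,\delta)$-private and has error $O(RS_f(\HH_{2k})\log(1/\delta)/\eps^2)$, where $RS_f$ denotes restricted sensitivity. Later general mechanisms also measure sensitivity over a class larger than $\HH_k$, where it can be exponentially higher, or else lose a factor of $k$.

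We give an efficient $(\eps,0)$-private mechanism that evaluates $f$ once and has error $O\big(RS_f(\HH_k)\,(\log(2k/\eps)/\eps)^{3/2}\big)$. More generally, for every degree slack $s\ge0$ we obtain error
\[
RS_f(\HH_{k+s})\cdot O\left(\frac1\eps+\frac{1}{\sqrt{s+1}}\left(\frac{\log(2k/\eps)}{\eps}\right)^{3/2}\right).
\]
The optimal factor $O(1/\eps)$ is thus reached with slack $\log^3(2k/\eps)/\eps$. The best previous projection reaches it with slack about $\sqrt k/\eps+1/\eps^2$ and approximate privacy. We also show that with no slack, every efficient black-box mechanism must lose a factor $\Omega(\log k)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{abstract}

\section{Introduction}

A statistic of a social network can change drastically when one person changes their friendships, because in principle that person could befriend everyone. Noise calibrated to this worst case often drowns the answer. Blocki, Blum, Datta and Sheffet~\cite{BBDS} proposed to let the querier state a hypothesis $\HH$ about the network, and to calibrate the noise to the \emph{restricted sensitivity} $RS_f(\HH)$, which is the Lipschitz constant of the query $f$ on $\HH$. Privacy must hold on all networks, while accuracy is required only on $\HH$. The central example is the hypothesis $\HH_k$ that all degrees are at most $k$.

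With unlimited computation, error $O(RS_f(\HH_k)/\eps)$ is possible. The main theorem of~\cite{BBDS} gives an efficient mechanism for vertex adjacency, at three costs. Privacy becomes approximate, the factor $1/\eps$ becomes $\log(1/\delta)/\eps^2$, and sensitivity is measured over $\HH_{2k}$. We say that a mechanism has \emph{slack} $s$ if it is accurate on $\HH_k$ and its noise is calibrated to $RS_f(\HH_{k+s})$. Later work changed the slack and recovered the factor $1/\eps$~\cite{JSW,ASSSU}, but did not remove the slack. This matters because a single unit of slack can raise the restricted sensitivity exponentially (Section~\ref{sec:example}). As far as we know, the only earlier efficient way to remove it for a general query is to truncate the remaining excess edges, which multiplies the error bound by at least $k$. Can an efficient mechanism come close to the error $RS_f(\HH_k)/\eps$ promised by the hypothesis that the querier actually stated?

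We show that it can, up to a factor $\eps^{-1/2}\log^{3/2}(2k/\eps)$. Our main result, Theorem~\ref{thm:main}, gives a purely private, polynomial-time mechanism for every slack $s\ge0$, with the error displayed in the abstract. The factor multiplying $RS_f(\HH_{k+s})$ does not depend on the number of vertices. Three cases are of particular interest; see also Table~\ref{table:results}.
\begin{itemize}
\item For $s=0$, the dependence on $k$ drops from linear to polylogarithmic. One logarithm is unavoidable for efficient black-box mechanisms (Claim~\ref{clm:hard}).
\item For $s=\lceil\log^3(2k/\eps)/\eps\rceil$, the error is $O(RS_f(\HH_{k+s})/\eps)$. Up to a constant, this is what the Laplace mechanism gives when the degree bound $k+s$ is promised in advance.
\item For $s=k$, the setting of~\cite{BBDS}, the factor is always $O(1/\eps^2)$, and it is $O(1/\eps)$ once $k\ge\log^3(2k/\eps)/\eps$. So the theorem improves on theirs for all values of the parameters.
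\end{itemize}
We do not know whether the exponent $3/2$ is optimal for $s=0$.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|c|c|}
\hline
 & Privacy & Slack $s$ & Error$/RS_f(\HH_{k+s})$ & Efficient\\\hline
\cite{BBDS}, general extension & pure & $0$ & $1/\eps$ & No\\\hline
\cite{BBDS}, main theorem & approx. & $k$ & $\log(1/\delta)/\eps^2$ & Yes\\\hline
\cite{JSW} & approx. & $O(\log(1/\delta)/\eps)$ & $\log(1/\delta)/\eps^2$ & Yes\\\hline
\cite{ASSSU} & approx. & $\tilde O(\sqrt k/\eps+1/\eps^2)$ & $1/\eps$ & Yes\\\hline
\cite{ASSSU} with edge truncation & approx. & $0$ & $k/\eps+\tilde O(1/\eps^3)$ & Yes\\\hline\hline
Theorem~\ref{thm:main} & pure & $0$ & $(\log(2k/\eps)/\eps)^{3/2}$ & Yes\\\hline
Theorem~\ref{thm:main} & pure & $\lceil\log^3(2k/\eps)/\eps\rceil$ & $1/\eps$ & Yes\\\hline
\end{tabular}
\caption{Mechanisms for an arbitrary real-valued query under vertex adjacency. Error is measured on $\HH_k$, up to constant factors. The notation $\tilde O$ hides powers of $\log(n/\delta)$.}
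\label{table:results}
\end{table}

The mechanism of~\cite{BBDS} deletes a set of vertices found by a linear program. Only the \emph{value} of that program is known to be stable. Two neighboring networks at distance $t$ from $\HH_k$ may therefore have projections about $t$ apart, and the relevant distance for privacy is $t\approx1/\eps$. We use a regularized convex program whose \emph{solution} is stable as well. Up to logarithms, the solution moves by $1+\sqrt{t/(s+1)}$ in $\ell_1$ between neighbors. The program uses a stronger degree constraint than that of~\cite{BBDS}, so that independent rounding lands in $\HH_{k+s}$ even for $s=0$. The same approach handles hypotheses defined by forbidden subgraphs (Claim~\ref{clm:forbidden}).

\subsection{Related Work}

Accurate vertex-private analysis of sparse graphs began with~\cite{BBDS} and the independent works of Kasiviswanathan, Nissim, Raskhodnikova and Smith~\cite{KNRS} and Chen and Zhou~\cite{CZ}. The latter two, and Raskhodnikova and Smith~\cite{RS}, construct efficient Lipschitz extensions of particular statistics. The paper~\cite{KNRS} also gives a general, purely private reduction by truncation and smooth sensitivity~\cite{NRS}. Its accuracy on all of $\HH_k$ relies on a truncation threshold above $k$. The general methods of~\cite{CD,LRSS} need no degree structure, but their running time is not polynomial in $n$ and $1/\eps$.

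The closest results to ours are two general projections. Jain, Smith and Wagaman~\cite{JSW} combine greedy truncation with a private test. Aden-Ali, Sealfon, Smith, Steinke and Ullman~\cite{ASSSU} randomize the degree cutoffs, and obtain projections of neighboring graphs that are $(\eps,\delta)$-indistinguishable away from the changed vertex. Following their projection by the edge-adjacency projection of~\cite{BBDS} removes the slack $s$ at the price of a factor $O(k+s)$; this is the fifth row of Table~\ref{table:results}. Their projection has advantages that ours lacks. It runs in nearly linear time, it can precede any private algorithm, and it keeps many edges when the hypothesis fails. Our improvements concern real-valued queries, the setting of~\cite{BBDS}.

Several of our tools are borrowed. Distance estimators, the fractional edge weights $1-x_u-x_v$, and the reduction from set cover come from~\cite{BBDS}. Kumabe and Yoshida~\cite{KY} regularize the set cover program by entropy to make its solution stable under changes of the weights. Exponential penalties~\cite{PST} and randomized rounding~\cite{RT} are classical. Our noise distribution is an exponential mechanism~\cite{MT} of the approximate inverse sensitivity type studied by Asi and Duchi~\cite{AD}; see also~\cite{Durfee}. T\v{e}tek~\cite{Tetek} showed that adding noise to a randomized estimate with subexponential error can give pure privacy. Our main technical contributions are the convex program of Section~\ref{sec:efficient} and its stability bound, Claim~\ref{clm:stable}.

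\section{Preliminaries}

\subsection{Graphs and Social Networks}

A social network is a simple graph on a public set $V$ of $n$ vertices, together with a label for each vertex. We write $\Gamma(v)$ for the set of neighbors of $v$. For $S\subseteq V$, the network $G-S$ is obtained by removing all edges that touch $S$. Two networks are \emph{neighbors}, written $G\sim G'$, if they differ only in the label of one vertex and in the edges touching that vertex. The distance $d(G,G')$ is the length of a shortest sequence of such changes leading from $G$ to $G'$. By toggling the vertices of $S\triangle S'$ one at a time, we get
\begin{equation}\label{eq:dist}
d(G-S,\,G'-S')\le d(G,G')+|S\triangle S'|.
\end{equation}
We write $a_+=\max\{a,0\}$, and apply this to vectors coordinatewise.

\subsection{Differential Privacy and Restricted Sensitivity}

\begin{definition}[\cite{DMNS}]
A mechanism $A$ is $(\eps,\delta)$-differentially private if $\Pr[A(G)\in B]\le e^\eps\Pr[A(G')\in B]+\delta$ for all $G\sim G'$ and all events $B$. Privacy is \emph{pure} if $\delta=0$.
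\end{definition}

\begin{definition}[\cite{BBDS}]
The restricted sensitivity $RS_f(\HH)$ of a real-valued query $f$ over a set $\HH$ of networks is the least $\Delta$ such that $|f(G)-f(G')|\le\Delta\, d(G,G')$ for all $G,G'\in\HH$.
\end{definition}

If $RS_f(\HH)\le\Delta$, then $\tilde f(G)=\inf_{H\in\HH}\{f(H)+\Delta\,d(G,H)\}$ agrees with $f$ on $\HH$ and is $\Delta$-Lipschitz on all networks~\cite{McShane,BBDS}. We use this extension only in the analysis.

As in~\cite{BBDS}, the mechanism is given a bound $\Delta>0$ on the restricted sensitivity, and it may sample exactly from elementary distributions. We call it \emph{efficient} if its expected running time is polynomial in $n$ and $1/\eps$, counting an evaluation of $f$ as one step. Throughout, $0<\eps\le1$.

\section{Using Random Projections to Reduce Noise}

We first describe a property of a randomized projection that suffices for an accurate private mechanism. We then construct such a projection for $\HH_k$.

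\subsection{A General Mechanism}

Given $p\in[0,1]^V$, we write $S\sim p$ for a random set that contains each vertex $v$ independently with probability $p_v$.

\begin{definition}\label{def:proj}
Fix $\HH\subseteq\bar\HH$ and an integer $N\ge1$. Let $\sigma:\{1,2,\dots\}\to[1,\infty)$ be nondecreasing, with $\sigma(t)/t^2$ nonincreasing. An \emph{$(N,\sigma)$-stable random projection} for $(\HH,\bar\HH)$ assigns to each network $G$ a vector $p(G)\in[0,1]^V$ and a positive integer $\hd(G)$ such that:
\begin{enumerate}
\item If $G\in\HH$, then $p(G)=0$ and $\hd(G)=1$.
\item $\Pr_{S\sim p(G)}[G-S\notin\bar\HH]\le 1/(2N)$.
\item $\|p(G)\|_1\le N\sigma(\hd(G))^2$.
\item If $G\sim G'$, then $|\hd(G)-\hd(G')|\le3$ and $\|p(G)-p(G')\|_1\le\sigma(\hd(G))$.
\end{enumerate}
\end{definition}

Given such a projection and a bound $\Delta\ge RS_f(\bar\HH)$, put $\theta=\eps/11$ and $R(t)=3\Delta\,t\,\sigma(t)$. The mechanism $A(f,G)$ works as follows.
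\begin{enumerate}
\item Draw independent sets $S_1,\dots,S_N\sim p(G)$. Repeat this step until all the networks $G-S_i$ lie in $\bar\HH$.
\item Compute $Y=\frac1N\sum_{i}f(G-S_i)$.
\item Draw an integer $T\ge\hd(G)$ with $\Pr[T=t]$ proportional to $R(t)e^{-\theta t}$. Draw $Z$ uniformly from $[-R(T),R(T)]$, and output $Y+Z$.
\end{enumerate}

\begin{lemma}\label{lem:mech}
The mechanism $A$ is $(\eps,0)$-differentially private, and it is efficient if $p$, $\hd$ and membership in $\bar\HH$ are computable in polynomial time and $N\le n$. For $G\in\HH$, its expected absolute error is $O(\Delta\,t\,\sigma(t))$ with $t=\lceil1/\eps\rceil$. For $0<\rho\le1/2$, the same bound with $t=\lceil\ln(2/\rho)/\eps\rceil$ holds with probability at least $1-\rho$.
\end{lemma}

The proof is in Appendix~\ref{app:proofs}. Condition 4 keeps the means for neighboring networks close, and conditions 2 and 3 keep $Y$ close to the corresponding mean.

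\subsection{An Efficient Random Projection for $\HH_k$}\label{sec:efficient}

Fix integers $k\ge1$ and $s\ge0$, and let $K=k+s+1$. We may assume $K\le n$, since otherwise $\HH_{k+s}$ contains all networks and the Laplace mechanism applies.

We think of $x\in[0,1]^V$ as a fractional set of deleted vertices. The \emph{excess} of a vertex $v$ is the convex function
\[
g_v(x)=\sum_{u\in\Gamma(v)}(1-x_u-x_v)_+\;-\;k(1-x_v).
\]
If $x$ is the indicator of a set $S$, then $g_v(x)$ is $0$ for $v\in S$ and $\deg_{G-S}(v)-k$ otherwise. The program of~\cite{BBDS} has $k$ in place of $k(1-x_v)$. There, a vertex of degree $k+1$ can satisfy its constraint with $x_v=1/(k+1)$, which is too little to round without slack.

Define
\[
\Lambda=12\ln K,\qquad \eta=K^{-6},\qquad h=\frac{s+1}4,\qquad \beta=\frac\Lambda h,
\]
\[
\psi(a)=a+\frac{a+\eta}{\Lambda}\ln\Big(1+\frac a\eta\Big),\qquad
\varphi(a)=\eta\big(e^{\beta a_+}-1-\beta a_+\big).
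\]
Our program minimizes
\[
\Phi_G(x)=\sum_{v}\psi(x_v)+\sum_v\varphi(g_v(x))\qquad\text{over }x\in[0,1]^V.
\]
The first sum is a strictly convex substitute for the number of deleted vertices. The second is a penalty that keeps every excess below $h$. The minimizer is unique; we denote it by $x(G)$ and its value by $\Phi^*_G$.

\begin{claim}\label{clm:basic}
For every network $G$ and vertex $w$, we have $\Phi^*_{G-w}\le\Phi^*_G\le\Phi^*_{G-w}+2$. Every $x\in[0,1]^V$ satisfies $\|x\|_1\le\Phi_G(x)$. If $\Phi_G(x)\le\Phi_G^*+1$, then $g_v(x)\le h$ for all $v$.
\end{claim}

We measure the change in one coordinate of the solution by
\[
\chi(a,b)=\frac{(a-b)^2}{\max\{a,b\}+\eta}.
\]

\begin{claim}\label{clm:stable}
For every network $G$ and vertex $w$,
\[
\sum_{v\ne w}\chi\big(x_v(G),x_v(G-w)\big)\;\le\; D^*:=\min\Big\{4\Lambda,\ \frac{400\Lambda^3}{s+1}\Big\}.
\]
\end{claim}

The first bound follows from strong convexity and Claim~\ref{clm:basic}. The second needs a finer argument. Removing $w$ changes the excess of each of its neighbors by at most $1$, while the penalty varies on the scale $1/\beta$. In addition, the total marginal penalty that $w$ imposes on its neighbors is at most $2$, or else the program would have deleted $w$. We show that the first-order effects cancel, and use these two facts to bound what remains.

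We round as follows. If $G\in\HH_k$, let $\tilde x=0$, which is the exact minimizer and has value $0$. Otherwise, compute deterministically a point $\tilde x\in[0,1]^V$ with $\Phi_G(\tilde x)\le\Phi_G^*+1/(4\Lambda n)$. With $\lambda(t)=\ln(3Kt)$, set
\[
\hd(G)=1+\lfloor\Phi_G(\tilde x)\rfloor,\qquad
L=8+\frac{64\,\lambda(\hd(G))}{s+1},\qquad
p_v(G)=\min\{1,\,L(\tilde x_v-\eta)_+\}.
\]

\begin{claim}\label{clm:proj}
The maps $p$ and $\hd$ are computable in polynomial time. For an absolute constant $C$, they form an $(s+1,\sigma)$-stable random projection for $(\HH_k,\HH_{k+s})$, where
\[
\sigma(t)=C\left(1+\sqrt{\frac{t\,\lambda(t)^3}{s+1}}\right).
\]
\end{claim}

These three claims are proved in Appendix~\ref{app:proofs}. Together with Lemma~\ref{lem:mech} they yield our main result.

\begin{theorem}[Privacy wrt vertex adjacency, with any slack]\label{thm:main}
Let $k\ge1$ and $s\ge0$ be integers, let $0<\eps\le1$, and let $f$ be any query with $RS_f(\HH_{k+s})\le\Delta$. There is an efficient mechanism $A$ that is $(\eps,0)$-differentially private on all networks, evaluates $f$ at most $s+1$ times and only on $\HH_{k+s}$, and for every $G\in\HH_k$ satisfies
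\[
\E\,|A(f,G)-f(G)|=\Delta\cdot O\left(\frac1\eps+\frac1{\sqrt{s+1}}\left(\frac{\ln(2k/\eps)}\eps\right)^{3/2}\right).
\]
For $0<\rho\le1/2$, the same bound with $1/\eps$ replaced by $\ln(2/\rho)/\eps$ holds with probability at least $1-\rho$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:mech} and Claim~\ref{clm:proj} give error $\Delta\cdot O\big(t+(t\lambda(t))^{3/2}/\sqrt{s+1}\big)$, with $t$ as in the lemma. We have $\lambda(t)\le\ln(6kt)+\ln(s+1)$. If $s+1\le t^2$, the second summand is at most $2\ln t$. Otherwise its contribution to the error is $O\big(\Delta t^{3/2}(s+1)^{-1/4}\big)=O(\Delta t)$.
\end{proof}

\section{Degree Slack and $\HH_k$}\label{sec:example}

For counts of small subgraphs, doubling the degree bound changes the restricted sensitivity bounds of~\cite{BBDS} by a constant factor. Queries that measure how influence spreads through a network behave differently. Let $W_j(G)$ be the number of walks of length $j$ in $G$, and consider the total Katz centrality~\cite{Katz}, truncated at length $n$:
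\[
f_a(G)=\sum_{j=1}^n a^jW_j(G).
\]

\begin{claim}\label{clm:katz}
If $0<a<1/k$ and $k+s<n$, then $RS_{f_a}(\HH_k)\le(1-ak)^{-2}$ and $RS_{f_a}(\HH_{k+s})\ge(a(k+s))^n$.
\end{claim}

\begin{proof}
Let $G,G'\in\HH_k$. There is a set $S$ of at most $d(G,G')$ vertices such that $G-S$ and $G'-S$ have the same edges. In $\HH_k$, a vertex lies on at most $(j+1)k^j$ walks of length $j$. So both $f_a(G)$ and $f_a(G')$ lie between $f_a(G-S)$ and $f_a(G-S)+|S|(1-ak)^{-2}$. For the second bound, compare the empty graph with a clique on $k+s+1$ of the vertices.
\end{proof}

For $a=3/(4k)$, the restricted sensitivity is at most $16$ over $\HH_k$ and at least $(3/2)^n$ over $\HH_{2k}$. For $a=1/(k+1/2)$, it is at most $(2k+1)^2$ over $\HH_k$ and already $e^{\Omega(n/k)}$ over $\HH_{k+1}$. So a guarantee with positive slack can be vacuous where the case $s=0$ of Theorem~\ref{thm:main} gives error independent of $n$. That case also applies when $f$ is defined, or efficiently computable, only on $\HH_k$.

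\section{Future Questions}

{\bf The exponent of $\eps$:} With no slack, the best error factor for efficient black-box mechanisms lies between $\log k/\eps$ (Claim~\ref{clm:hard}) and $(\log(2k/\eps)/\eps)^{3/2}$. By Lemma~\ref{lem:mech}, a random projection with a smaller modulus $\sigma$ would narrow this gap. {\bf Running time:} We solve a convex program to high accuracy. Can the same guarantee be obtained in nearly linear time? {\bf Other hypotheses:} Claim~\ref{clm:forbidden} covers forbidden subgraphs of bounded size. It would be interesting to treat hypotheses such as planarity, whose obstructions can be arbitrarily large.

\begin{thebibliography}{99}\small
\bibitem{ASSSU} I.~Aden-Ali, A.~Sealfon, A.~Smith, T.~Steinke, and J.~Ullman. Node differential privacy via node-stable graph projections. arXiv:2611.33672, 2026.
\bibitem{AD} H.~Asi and J.~Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. In \emph{NeurIPS}, 2020.
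\bibitem{BBDS} J.~Blocki, A.~Blum, A.~Datta, and O.~Sheffet. Differentially private data analysis of social networks via restricted sensitivity. In \emph{ITCS}, 2013.
\bibitem{CZ} S.~Chen and S.~Zhou. Recursive mechanism: towards node differential privacy and unrestricted joins. In \emph{SIGMOD}, 2013.
\bibitem{CD} R.~Cummings and D.~Durfee. Individual sensitivity preprocessing for data privacy. In \emph{SODA}, 2020.
\bibitem{DS} I.~Dinur and D.~Steurer. Analytical approach to parallel repetition. In \emph{STOC}, 2014.
\bibitem{Durfee} D.~Durfee. Unifying Laplace mechanism with instance optimality in differential privacy. arXiv:2505.02798, 2025.
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
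\bibitem{JSW} P.~Jain, A.~Smith, and C.~Wagaman. Time-aware projections: truly node-private graph statistics under continual observation. In \emph{IEEE Symposium on Security and Privacy}, 2024.
\bibitem{KNRS} S.~Kasiviswanathan, K.~Nissim, S.~Raskhodnikova, and A.~Smith. Analyzing graphs with node differential privacy. In \emph{TCC}, 2013.
\bibitem{Katz} L.~Katz. A new status index derived from sociometric analysis. \emph{Psychometrika}, 18, 1953.
\bibitem{KTK} M.~Kozlov, S.~Tarasov, and L.~Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Comput. Math. Math. Phys.}, 20, 1980.
\bibitem{KY} S.~Kumabe and Y.~Yoshida. Lipschitz continuous algorithms for covering problems. arXiv:2307.08213, 2023.
\bibitem{LRSS} E.~Linder, S.~Raskhodnikova, A.~Smith, and T.~Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268, 2025.
\bibitem{McShane} E.~McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 40, 1934.
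\bibitem{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.
\bibitem{NRS} K.~Nissim, S.~Raskhodnikova, and A.~Smith. Smooth sensitivity and sampling in private data analysis. In \emph{STOC}, 2007.
\bibitem{PST} S.~Plotkin, D.~Shmoys, and \'E.~Tardos. Fast approximation algorithms for fractional packing and covering problems. \emph{Math. Oper. Res.}, 20, 1995.
\bibitem{RT} P.~Raghavan and C.~Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. \emph{Combinatorica}, 7, 1987.
\bibitem{RS} S.~Raskhodnikova and A.~Smith. Efficient Lipschitz extensions for high-dimensional graph statistics and node private degree distributions. arXiv:1504.07912, 2015.
\bibitem{RazSafra} R.~Raz and S.~Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In \emph{STOC}, 1997.
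\bibitem{Tetek} J.~T\v{e}tek. Additive noise mechanisms for making randomized approximation algorithms differentially private. arXiv:2211.03695, 2022.
\end{thebibliography}

\appendix
\section{Missing Proofs}\label{app:proofs}

\subsection{The Mechanism}

\begin{proof}[Proof of Lemma~\ref{lem:mech}]
Let $\tilde f$ be a $\Delta$-Lipschitz extension of $f$ from $\bar\HH$ to all networks. Define
\[
m(G)=\E_{S\sim p(G)}\,\tilde f(G-S),\qquad b(t)=3\Delta\sigma(t).
\]

\emph{The means are close.} Let $G\sim G'$. We can couple $S\sim p(G)$ and $S'\sim p(G')$ so that $\E|S\triangle S'|=\|p(G)-p(G')\|_1$. By \eqref{eq:dist} and condition 4,
\begin{equation}\label{eq:mean}
|m(G)-m(G')|\le\Delta\big(1+\sigma(\hd(G))\big)\le b(\hd(G)).
\end{equation}

\emph{The estimate is concentrated.} Write $t=\hd(G)$. Let $F=\frac1N\sum_i\tilde f(G-S_i)$ for independent, unconditioned $S_i\sim p(G)$. Reveal the $Nn$ membership indicators one at a time. For an indicator $X$ with mean $p_v$, the increment of the Doob martingale of $F$ is $c\,(X-p_v)$, where $c$ depends only on the earlier indicators and $|c|\le\Delta/N$. Since $e^a\le1+a+a^2$ for $|a|\le1$, every $\tau$ with $|\tau|\le N/\Delta$ satisfies
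\[
\E\, e^{\tau(F-m(G))}\le\exp\big(\tau^2\Delta^2\|p(G)\|_1/N\big).
\]
For $\tau=\pm1/(\Delta\sigma(t))$, condition 3 bounds the right side by $e$. By condition 2, $Y$ is distributed as $F$ conditioned on an event of probability at least $1/2$. Hence $\E\exp\big(|Y-m(G)|/(\Delta\sigma(t))\big)\le4e\le e^3$, and Jensen's inequality gives
\begin{equation}\label{eq:conc}
\E\,e^{\theta|Y-m(G)|/b(t)}\le e^\theta,\qquad \E\,e^{-\theta|Y-m(G)|/b(t)}\ge e^{-\theta}.
\end{equation}

\emph{The noise density.} Let $\nu_t$ be the density of $Z$ when $\hd(G)=t$, and let $q_t(z)$ be the least integer $j\ge t$ with $R(j)\ge|z|$. Then
\[
\nu_t(z)\ \propto\sum_{j\ge q_t(z)}e^{-\theta j}\ \propto\ e^{-\theta q_t(z)}.
\]
Since $q_t=\max\{t,q_1\}$, we have $|q_t-q_{t'}|\le|t-t'|$. Accounting also for the normalizing constants,
\begin{equation}\label{eq:scale}
\nu_t(z)\le e^{2\theta|t-t'|}\,\nu_{t'}(z).
\end{equation}
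For $j\ge t$ and $i\ge0$ we have $R(j+i)\ge R(j)+i\,b(t)$, because $\sigma$ is nondecreasing. Thus $|q_t(z+u)-q_t(z)|\le\lceil|u|/b(t)\rceil$, that is,
\begin{equation}\label{eq:shift}
|\ln\nu_t(z+u)-\ln\nu_t(z)|\le\theta\,\lceil|u|/b(t)\rceil .
\end{equation}

\emph{Privacy.} The output on $G$ has density $P_G(y)=\E\,\nu_t(y-Y)$. By \eqref{eq:shift}, \eqref{eq:conc} and $\lceil a\rceil\le a+1$, it is within a factor $e^{\pm2\theta}$ of $\nu_t(y-m(G))$. Let $G'\sim G$ and $t'=\hd(G')$. Using \eqref{eq:mean} with \eqref{eq:shift}, and then \eqref{eq:scale}, we get
\[
P_G(y)\le e^{2\theta}\nu_t(y-m(G))\le e^{3\theta}\nu_t(y-m(G'))\le e^{9\theta}\nu_{t'}(y-m(G'))\le e^{11\theta}P_{G'}(y).
\]
This proves privacy, as $11\theta=\eps$.

\emph{Accuracy.} If $G\in\HH$, then $Y=f(G)$ and $\hd(G)=1$, and the error is at most $R(T)$. Let $t_0=\lceil1/\theta\rceil$. The terms $t_0\le j<2t_0$ show that $\sum_jR(j)e^{-\theta j}\ge e^{-4}t_0R(t_0)$. Since $R(j)/j^3$ is nonincreasing, $R(j)\le(\theta j)^3R(t_0)$ for $j\ge t_0$. For these $j$,
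\[
\Pr[T=j]\le e^4\theta\,(\theta j)^3e^{-\theta j}=O(\theta e^{-\theta j/2}).
\]
It follows that $\E R(T)=O(R(t_0))$, and that $T=O(\ln(2/\rho)/\theta)$ with probability at least $1-\rho$. Both error bounds follow, since a constant factor in the argument changes $R$ by at most a constant factor.

\emph{Running time.} Step 1 is executed at most twice in expectation. To sample $T$ when $\hd(G)=t$, draw $J\ge0$ with $\Pr[J=j]\propto e^{-\theta j/2}$ and accept $t+J$ with probability
\[
(\theta/6)^3\,e^{-\theta J/2}\,R(t+J)/R(t).
\]
This is at most $1$, because $R(t+J)/R(t)\le(1+J)^3$ and $1+J\le(6/\theta)e^{\theta J/6}$. Each trial succeeds with probability $\Omega(\theta^3)$.
\end{proof}

\subsection{The Convex Program}

We first record some elementary facts. Since $K\ge2$,
\[
\Lambda\ge8,\qquad \eta\Lambda\le1,\qquad \eta\beta K\le48K^{-5}\ln K\le2,\qquad \varphi(h)=K^6-\eta(1+\Lambda)>3.
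\]
On $[0,1]$ we have $\psi(0)=0$, $1\le\psi'\le2$ and $\psi''(a)=1/(\Lambda(a+\eta))$. The function $\varphi$ is nonnegative, nondecreasing, convex and continuously differentiable. It vanishes on $(-\infty,0]$, and for $a>0$,
\begin{equation}\label{eq:phi}
\varphi'(a)=\beta\varphi(a)+\eta\beta^2a,\qquad \varphi''(a)=\beta\varphi'(a)+\eta\beta^2 .
\end{equation}

\begin{proof}[Proof of Claim~\ref{clm:basic}]
Removing edges does not increase any excess, so $\Phi^*_{G-w}\le\Phi^*_G$. Let $\xi$ be $x(G-w)$ with coordinate $w$ set to $1$. In $G$, the point $\xi$ gives $w$ excess $0$, and gives every other vertex the excess it has in $G-w$ at $x(G-w)$. Hence
\begin{equation}\label{eq:lift}
\Phi^*_G\le\Phi_G(\xi)\le\Phi^*_{G-w}+\psi(1)\le\Phi^*_{G-w}+2.
\end{equation}
The bound $\|x\|_1\le\Phi_G(x)$ holds because $\psi(a)\ge a$ and $\varphi\ge0$.

Finally, raising $x_v$ to $1$ increases $\psi(x_v)$ by at most $2$, makes $g_v$ zero, and increases no other excess. Therefore
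\begin{equation}\label{eq:pen}
\varphi(g_v(x))\le2+\Phi_G(x)-\Phi_G^*.
\end{equation}
If the right side is at most $3$, then $g_v(x)\le h$, since $\varphi(h)>3$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:stable}]
Write $x=x(G)$, $x'=x(G-w)$ and $D=\sum_{v\ne w}\chi(x_v,x'_v)$. Throughout, $g_v$ denotes the excess in $G$. Define the \emph{prices} $y_v=\varphi'(g_v(x))$. By \eqref{eq:pen} we have $\varphi(g_v(x))\le2$ and $g_v(x)\le h$. Together with \eqref{eq:phi} and $\eta\beta h=\eta\Lambda\le1$, this gives
\begin{equation}\label{eq:price}
0\le y_v\le3\beta,\qquad y_v\,g_v(x)\ge0 .
\end{equation}
The last inequality holds because $y_v=0$ whenever $g_v(x)\le0$.

\emph{Step 1: an optimality condition.} We show that every $\xi\in[0,1]^V$ satisfies
\begin{equation}\label{eq:key}
\frac1{2\Lambda}\sum_v\chi(x_v,\xi_v)\ \le\ \sum_v\Big[\psi(\xi_v)-\psi(x_v)+y_v\big(g_v(\xi)-g_v(x)\big)\Big]\ \le\ \Phi_G(\xi)-\Phi_G^*.
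\end{equation}
The second inequality is the convexity of $\varphi$. For the first, convexity of $g_v$ and monotonicity of $\varphi$ give, for $0\le\tau\le1$,
\[
\Phi_G^*\le\sum_v\psi\big(x_v+\tau(\xi_v-x_v)\big)+\sum_v\varphi\Big(g_v(x)+\tau\big(g_v(\xi)-g_v(x)\big)\Big).
\]
Equality holds at $\tau=0$, so the derivative of the right side there is nonnegative:
\[
\sum_v\Big[\psi'(x_v)(\xi_v-x_v)+y_v\big(g_v(\xi)-g_v(x)\big)\Big]\ge0.
\]
Taylor's theorem gives $\psi(\xi_v)-\psi(x_v)\ge\psi'(x_v)(\xi_v-x_v)+\chi(x_v,\xi_v)/(2\Lambda)$, and \eqref{eq:key} follows.

The point $\xi$ in \eqref{eq:lift} has $\Phi_G(\xi)\le\Phi_G^*+2$ and agrees with $x'$ off $w$. So \eqref{eq:key} gives $D\le4\Lambda$, the first bound of the claim.

\emph{Step 2: the contribution of $w$.} Let $a_v(\xi)=(1-\xi_w-\xi_v)_+$ for $v\in\Gamma(w)$, and let $a_v(\xi)=0$ for all other $v$. For $v\ne w$, the excess of $v$ in $G-w$ is $g_v(\xi)-a_v(\xi)$, which does not depend on $\xi_w$. Apply the first inequality of \eqref{eq:key} to the point obtained from $x$ by raising $x_w$ to $1$. It gives
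\[
0\le\psi(1)-\psi(x_w)-y_wg_w(x)-\sum_vy_va_v(x).
\]
Using \eqref{eq:price} and the definition of $g_w$, we conclude that
\begin{equation}\label{eq:load}
\sum_vy_va_v(x)\le2,\qquad \sum_va_v(x)=g_w(x)+k(1-x_w)\le h+k\le K.
\end{equation}

\emph{Step 3: comparing the two programs.} Let $\xi$ agree with $x'$ off $w$; we choose $\xi_w$ in Step 4. Coordinate $w$ is decoupled from the others in $\Phi_{G-w}$, so the optimality of $x'$ implies
\[
\sum_{v\ne w}\Big[\psi(\xi_v)+\varphi\big(g_v(\xi)-a_v(\xi)\big)\Big]\le\sum_{v\ne w}\Big[\psi(x_v)+\varphi\big(g_v(x)-a_v(x)\big)\Big].
\]
We expand both penalties around $g_v(x)$. On the left we use convexity. On the right we use $0\le a_v(x)\le1$ and the bound $\varphi''\le\beta y_v+\eta\beta^2$, which by \eqref{eq:phi} holds almost everywhere on $(-\infty,g_v(x)]$. This gives
\begin{align*}
\varphi\big(g_v(\xi)-a_v(\xi)\big)&\ge\varphi(g_v(x))+y_v\big(g_v(\xi)-g_v(x)-a_v(\xi)\big),\\
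\varphi\big(g_v(x)-a_v(x)\big)&\le\varphi(g_v(x))-y_va_v(x)+\tfrac12(\beta y_v+\eta\beta^2)\,a_v(x).
\end{align*}
By \eqref{eq:load}, the last terms sum to at most $\beta+\eta\beta^2K/2\le2\beta$. Therefore
\[
\sum_{v\ne w}\Big[\psi(\xi_v)-\psi(x_v)+y_v\big(g_v(\xi)-g_v(x)\big)\Big]\le2\beta+\sum_vy_v\big(a_v(\xi)-a_v(x)\big).
\]
Substituting this into \eqref{eq:key} yields
\begin{equation}\label{eq:compare}
\frac D{2\Lambda}\le2\beta+\psi(\xi_w)-\psi(x_w)+y_w\big(g_w(\xi)-g_w(x)\big)+\sum_vy_v\big(a_v(\xi)-a_v(x)\big).
\end{equation}

\emph{Step 4: choosing $\xi_w$.} Let $z=1-x_w$ and $\zeta=12\Lambda\beta$. Note that $\zeta\ge1/K$.

If $z\le\zeta$, take $\xi_w=1$. Then $g_w(\xi)=0$ and $a_v(\xi)=0$ for all $v$, so the last two terms of \eqref{eq:compare} are nonpositive. Thus $D/(2\Lambda)\le2\beta+2\zeta$.

If $z>\zeta$, then $\zeta<1$. Take $\xi_w=x_w+\zeta z$, so that $1-\xi_w=(1-\zeta)z$ and $\psi(\xi_w)-\psi(x_w)\le2\zeta$. For $v\in\Gamma(w)$ let $r_v=((1-\zeta)x_v-x'_v)_+$, and let $r=\sum_{v\in\Gamma(w)}r_v$. Then
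\[
a_v(\xi)=\big((1-\zeta)z-x'_v\big)_+\le(1-\zeta)a_v(x)+r_v,
\]
and summing over $\Gamma(w)$ gives $g_w(\xi)\le(1-\zeta)g_w(x)+r$. By \eqref{eq:price}, each of the last two terms of \eqref{eq:compare} is at most $3\beta r$.

It remains to bound $r$. A neighbor $v$ of $w$ with $x_v<\eta$ has $a_v(x)\ge\zeta-\eta\ge1/(2K)$. By \eqref{eq:load} there are at most $2K^2$ such neighbors, and together they contribute at most $2K^2\eta\le1$ to $r$. A neighbor with $x_v\ge\eta$ and $r_v>0$ has $x'_v<x_v$, and
\[
r_v=(x_v-x'_v)-\zeta x_v\le\frac{(x_v-x'_v)^2}{4\zeta x_v}\le\frac{\chi(x_v,x'_v)}{2\zeta}.
\]
Hence $r\le1+D/(2\zeta)$.

In both cases we have shown that
\[
\frac D{2\Lambda}\le2\zeta+8\beta+\frac{3\beta}{\zeta}D=24\Lambda\beta+8\beta+\frac D{4\Lambda}.
\]
As $\Lambda\ge8$, this gives $D\le100\Lambda^2\beta=400\Lambda^3/(s+1)$.
\end{proof}

\subsection{The Projection}

\begin{proof}[Proof of Claim~\ref{clm:proj}]
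The function $\Phi_G$ is an explicit convex function on the unit cube, and the logarithm of its Lipschitz constant is polynomial in $n$. The ellipsoid method therefore finds $\tilde x$ in polynomial time~\cite{GLS}. Write $t=\hd(G)$. By Claim~\ref{clm:basic}, we have $\|\tilde x\|_1\le t$, $\Phi^*_G\le t$, and $g_v(\tilde x)\le h$ for all $v$. By \eqref{eq:key} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:approx}
\|\tilde x-x(G)\|_1^2\le2n\sum_v\chi(x_v(G),\tilde x_v)\le1.
\end{equation}
The function $\sigma$ is nondecreasing, and $\sigma(t)/t^2$ is nonincreasing because $\lambda(t)/t$ is. We now check the four conditions of Definition~\ref{def:proj}.

\emph{Condition 1} holds by construction.

\emph{Condition 2.} Let $U=\{v:p_v(G)<1\}$. Vertices outside $U$ are always deleted, and every $v\in U$ has $\tilde x_v<1/L+\eta\le1/4$. For $v\in U$, let $\Gamma_U(v)=\Gamma(v)\cap U$ and $n_v=|\Gamma_U(v)|$. From $g_v(\tilde x)\le h$ we get
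\begin{equation}\label{eq:round}
\sum_{u\in\Gamma_U(v)}(1-\tilde x_u-\tilde x_v)\le k(1-\tilde x_v)+h.
\end{equation}
Each summand is at least $1/2$, so $n_v\le2K$.

Call $v\in U$ \emph{risky} if $n_v>k+s$. Only risky vertices can have degree above $k+s$ in $G-S$. For a risky $v$, put $j=n_v-k\ge s+1=4h$. Rearranging \eqref{eq:round},
\[
\sum_{u\in\Gamma_U(v)}\tilde x_u\ge j(1-\tilde x_v)-h\ge j/2 .
\]
Each $u\in U$ occurs in at most $2K$ of these sums, so there are at most $4K\|\tilde x\|_1\le4Kt$ risky vertices. Since $\eta n_v\le1/4$, the expected size of $S\cap\Gamma_U(v)$ is
\[
M\ge L(j/2-\eta n_v)\ge Lj/4\ge2j.
\]
If at least $j$ vertices of $\Gamma_U(v)$ are deleted, then $v$ has degree at most $k$. By the Chernoff bound, this fails with probability at most
\[
e^{-M/8}\le e^{-L(s+1)/32}\le e^{-2\lambda(t)}=(3Kt)^{-2}.
\]
A union bound gives $\Pr[G-S\notin\HH_{k+s}]\le4/(9K)\le1/(2(s+1))$.

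\emph{Condition 3.} We have $\|p(G)\|_1\le Lt\le72\,t\lambda(t)$, which is at most $(s+1)\sigma(t)^2$ for $C\ge9$.

\emph{Condition 4.} Let $G'$ differ from $G$ at the vertex $w$, and let $\tilde x'$, $t'$, $L'$ be the quantities computed for $G'$. The networks $G-w$ and $G'-w$ have the same edges, and hence the same program. By Claim~\ref{clm:basic}, both $\Phi_G(\tilde x)$ and $\Phi_{G'}(\tilde x')$ lie in $[\Phi^*_{G-w},\Phi^*_{G-w}+3]$. So $|t-t'|\le3$, and in particular $t'\le4\min\{t,t'\}$.

Let $x=x(G)$ and $x^\circ=x(G-w)$, and let $I$ be the set of $v\ne w$ with $\max\{x_v,x_v^\circ\}>\eta$. Then
\[
\sum_{v\in I}\big(\max\{x_v,x^\circ_v\}+\eta\big)\le2\big(\|x\|_1+\|x^\circ\|_1\big)\le4t.
\]
By the Cauchy--Schwarz inequality and Claim~\ref{clm:stable},
\[
\sum_{v\ne w}\big|(x_v-\eta)_+-(x^\circ_v-\eta)_+\big|\le\sum_{v\in I}|x_v-x^\circ_v|\le2\sqrt{D^*t}.
\]
The same bound holds for $G'$, with $t'\le4t$ in place of $t$. Adding $1$ for coordinate $w$ and using \eqref{eq:approx} twice, we obtain
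\[
\big\|(\tilde x-\eta)_+-(\tilde x'-\eta)_+\big\|_1\le3+6\sqrt{D^*t}.
\]
Also $|L-L'|\le64\,|\ln t-\ln t'|\le192/\min\{t,t'\}$, so $|L-L'|\,\|\tilde x'\|_1\le768$. Therefore
\[
\|p(G)-p(G')\|_1\le3L+6L\sqrt{D^*t}+768.
\]
We apply one of the two bounds on $D^*$ to each term of $L$, and use $\Lambda\le12\lambda(t)$:
\[
L\sqrt{D^*}\le8\sqrt{\frac{400\Lambda^3}{s+1}}+\frac{64\lambda(t)}{s+1}\sqrt{4\Lambda}=O\left(\sqrt{\frac{\lambda(t)^3}{s+1}}\right).
\]
Finally, $L=O\big(1+\sqrt{\lambda(t)^3/(s+1)}\big)$. Hence $\|p(G)-p(G')\|_1\le\sigma(t)$ for a large enough absolute constant $C$.
\end{proof}

\section{Additional Claims}

The first claim shows that with no slack, the error $O(RS_f(\HH_k)/\eps)$ of the inefficient extension is out of reach for efficient black-box mechanisms. The graph in the proof is the one used in~\cite{BBDS} to show that good projections are hard to compute. We show that any accurate mechanism must find a good projection among its queries.

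\begin{claim}\label{clm:hard}
There is a constant $c>0$ for which the following holds unless $\mathrm{NP}\subseteq\mathrm{BPP}$. No efficient mechanism with oracle access to $f:\HH_k\to\mathbb R$ satisfies both of the following for all sufficiently large $k$, all $n$ and $\eps$, and all $f$ with $RS_f(\HH_k)\le1$:
\begin{enumerate}
\item It is $(\eps,\eps/10)$-differentially private.
\item On every $G\in\HH_k$, its error is at most $c\ln k/\eps$ with probability at least $2/3$.
\end{enumerate}
\end{claim}

\begin{proof}
There is a constant $c_0>0$ such that it is NP-hard to approximate set cover within a factor $c_0\ln k$, where $k$ is the number of sets plus the number of elements~\cite{RazSafra,DS}. Given an instance, let $G$ be its incidence graph, with pendant leaves added to each element vertex to make its degree exactly $k+1$. Let $S^*$ be an optimal cover and let $t=|S^*|$. Then $G_0=G-S^*$ lies in $\HH_k$, and $d(G,G_0)\le t$.

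From any $H\in\HH_k$ we can efficiently compute a set cover of size at most $2d(G,H)$. Indeed, a maximal matching gives a vertex cover of $E(G)\setminus E(H)$ of at most that size. Every element vertex has lost an edge, so it is in this vertex cover or adjacent to it. Replace each element vertex or leaf in the vertex cover by a set containing the corresponding element.

Suppose that a mechanism as in the claim exists. Let $\eps=1/(10t)$ and $\alpha=c\ln k/\eps$, and consider the queries
\[
f_0(H)=0,\qquad f_1(H)=\big(3\alpha-d(H,G_0)\big)_+ .
\]
Both have restricted sensitivity at most $1$. By accuracy at $G_0$ and group privacy, the output on input $G$ with oracle $f_i$ is within $\alpha$ of $f_i(G_0)$ with probability at least $\frac23e^{-1/10}-\frac1{100}>0.59$. The two target intervals are disjoint, so the two output distributions have total variation distance at least $0.18$. With the same coins, the two runs coincide until they query a network on which $f_0$ and $f_1$ differ. So with probability at least $0.18$, the run with $f_0$ queries some $H$ with $d(H,G_0)<3\alpha$. This $H$ yields a cover of size at most
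\[
2(t+3\alpha)=(2+60c\ln k)\,t.
\]
We can simulate the run with $f_0$ without knowing $S^*$, and we can try every value of $t$. By Markov's inequality, stopping each run after a suitable polynomial number of steps leaves a constant success probability. For $c<c_0/60$ and large $k$, repetition gives a randomized polynomial-time $(c_0\ln k)$-approximation for set cover.
\end{proof}

Lemma~\ref{lem:mech} is not specific to degree bounds. The next claim addresses the question in~\cite{BBDS} about other hypotheses. It covers, for example, triangle-free networks, and networks in which any two people have at most a fixed number of common friends.

\begin{claim}\label{clm:forbidden}
Let $\mathcal F$ be a fixed family of connected graphs, each having between $2$ and $b$ vertices. Let $\HH$ be the set of networks with no induced copy of a member of $\mathcal F$. If $RS_f(\HH)\le\Delta$, then an efficient $(\eps,0)$-differentially private mechanism that evaluates $f$ once, on a member of $\HH$, has expected error $O(\Delta\,(b/\eps)^{3/2})$ on $\HH$.
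\end{claim}

\begin{proof}
The forbidden copies in $G-S$ are exactly the forbidden copies in $G$ that avoid $S$. Let $x(G)$ minimize $\sum_v(x_v+x_v^2)$ over $[0,1]^V$, subject to $\sum_{v\in Q}x_v\ge1$ for the vertex set $Q$ of each forbidden copy. Let $\Psi_G$ be the optimal value. This quadratic program can be solved exactly in time $n^{O(b)}$~\cite{KTK}. Set
\[
\hd(G)=1+\lfloor\Psi_G\rfloor,\qquad p_v(G)=\min\{1,(2b\,x_v(G)-1)_+\}.
\]
If $G\in\HH$, then $p(G)=0$ and $\hd(G)=1$. Every forbidden copy has a vertex with $x_v\ge1/b$, so $G-S\in\HH$ with probability $1$. The vector $p(G)$ has at most $2b\,\hd(G)$ nonzero entries.

The point $x(G)$ is feasible for $G-w$, and $x(G-w)$ becomes feasible for $G$ when coordinate $w$ is set to $1$. So $0\le\Psi_G-\Psi_{G-w}\le2$, and strong convexity gives $\|x(G)-x(G-w)\|_2^2\le2$. For $G\sim G'$ it follows that $|\hd(G)-\hd(G')|\le2$ and $\|x(G)-x(G')\|_2\le\sqrt8$. The supports of $p(G)$ and $p(G')$ have total size at most $8b\,\hd(G)$, so the Cauchy--Schwarz inequality gives
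\[
\|p(G)-p(G')\|_1\le2b\cdot\sqrt8\cdot\sqrt{8b\,\hd(G)}=16\,b^{3/2}\sqrt{\hd(G)}.
\]
Thus $(p,\hd)$ is a $(1,\sigma)$-stable random projection for $(\HH,\HH)$ with $\sigma(t)=16b^{3/2}\sqrt t$, and Lemma~\ref{lem:mech} applies.
\end{proof}

\end{document}
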